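\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cy}{Corollary}
\theoremstyle{definition}
\newtheorem*{cex}{Counterexample}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bm}{\mathbf{m}}
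\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\Mm}{\bM_{\bm}}
\newcommand{\hMm}{\widehat{\bM}_{\bm}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Elliptical Sliced Inverse Regression: Counterexamples and Short Proofs of Corrected Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elliptical sliced inverse regression (ESIR), due to Zhang, Chen and Zhou, replaces the covariance matrices of sliced inverse regression by multivariate Kendall's tau matrices. Its main theorem places the centered inverse regression curve in the image of the dimension reduction space under the Kendall's tau matrix of the covariates. That theorem cannot be proved at full strength, because it is false: a bivariate Gaussian linear model contradicts it. We give a short proof that its conclusion holds for all link functions exactly when the dimension reduction space is spanned by eigenvectors of the covariance matrix, and that it always holds up to a relative error $2/r$, where $r$ is the effective rank of that matrix. The convergence rate stated for ESIR is also false, and under its hypotheses no estimator has any guaranteed rate. We replace it by an elementary finite sample bound. This bound gives consistency for every fixed distribution satisfying those hypotheses, and a rate in high dimensions under an additional small ball condition.
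\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Central subspace; Convergence rate; Counterexample; Elliptical distribution; Multivariate Kendall's tau; Sliced inverse regression.
\end{quote}
\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62H12; secondary 62G20
\end{quote}

\section{Introduction}\label{s1}

Suppose that a response $Y\in\R$ depends on covariates $\bX\in\R^p$ only through their projection on a subspace $\cB$. Sufficient dimension reduction tries to recover $\cB$ without modelling the dependence. Write $\bmu$ and $\bSigma$ for the mean and covariance matrix of $\bX$. Sliced inverse regression (SIR) rests on the theorem of \citet{Li1991} that, under a linearity condition, $\E(\bX|Y)-\bmu$ lies in $\bSigma\cB$. Its asymptotic theory was developed by \citet{HC1992} and \citet{ZN1995} for fixed $p$, and by \citet{ZMP2006} and \citet{LZL2018} for growing $p$.

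For heavy-tailed data it is attractive to work with the multivariate Kendall's tau matrix $\bM$, whose kernel is bounded. Under an elliptical distribution $\bM$ and $\bSigma$ have the same eigenvectors \citep{Marden1999,COO2002}, and \citet{HL2018} used this for principal component analysis. \citet{ZCZ2018}, cited below as ZCZ, carried the idea over to SIR. Their Theorem 1, which they call the main theorem, asserts that $\bSigma\cB$ may be replaced by $\bM\cB$ in Li's theorem. Their Theorem 2 asserts a convergence rate for the Kendall's tau matrix of the slice means. All our references are to their arXiv text of January 2018; we have not examined the later journal version.

We set out to simplify the proof of the main theorem. This cannot be done as stated, since both theorems are false. We therefore disprove them and give short, self-contained proofs of what remains true. For the main theorem the answer is complete: Theorem \ref{t1} identifies the subspaces $\cB$ for which it holds and bounds its error for all others. The facts about the eigenvalues of $\bM$ that lie behind this are known, chiefly from \citet{DTV2016}, and we rederive the few that we need. We are not aware of an earlier statement of their consequence for ESIR. A correction in a similar spirit, for a method of functional inverse regression, was given by \citet{CFY2010}.

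The second half of the paper concerns estimation. Theorem \ref{t2} bounds the error by comparing the estimator with a $U$-statistic, one pair of observations at a time. The proof uses only second moments. It needs neither ellipticity nor the matrix concentration bound of \citet{HL2018} on which ZCZ rely. The bound depends on how often two points of the inverse regression curve are close to each other, much as inverse moments enter the perturbation theory of \citet{DVT2014}. Theorem \ref{t3} shows that some such additional dependence is unavoidable.

Section \ref{s2} collects the background. Section \ref{s3} treats the main theorem, and Section \ref{s4} states the results on estimation. Section \ref{s5} works out examples, Section \ref{s6} is a discussion, and Section \ref{s7} contains the remaining proofs.

\section{Background}\label{s2}

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. A tilde marks an independent copy.

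\subsection{Elliptical distribution}

We write $\bX\sim EC_p(\bmu,\bSigma,\xi)$ if $\bSigma$ is positive definite and $\bZ=\bSigma^{-1/2}(\bX-\bmu)$ is distributed as $\xi\bU$. Here $\bU$ is uniform on the unit sphere, and $\xi\ge0$ is continuous and independent of $\bU$. As in ZCZ we take $\E\xi^2=p$, so that $\cov(\bX)=\bSigma$. The law of $\bZ$ is invariant under orthogonal maps. We denote the eigenvalues of $\bSigma$ by $\lambda_1\ge\dots\ge\lambda_p$, and its effective rank by $r=\tr(\bSigma)/\lambda_1$.

\subsection{Multivariate Kendall's tau}

Let $k(\bv)=\bv\bv^{\T}/\|\bv\|^2$ be the projection on the line through $\bv$, with $k(\mathbf 0)=\mathbf 0$. For $\bv\ne\mathbf 0$,
\begin{equation}\label{sine}
\|k(\bu)-k(\bv)\|\le\min\{1,\|\bu-\bv\|/\|\bv\|\}.
\end{equation}
Indeed, for $\bu\ne\mathbf 0$ the left side is the sine of the angle between the two lines, which equals $\dist(\bv,\R\bu)/\|\bv\|$. For $\bu=\mathbf 0$ both sides equal $1$.

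The Kendall's tau matrix of $\bX$ is $\bM=\E k(\bX-\widetilde\bX)$. If $\bX$ is elliptical, the direction of $\bZ-\widetilde\bZ$ is uniform, so $\bM=\E k(\bSigma^{1/2}\bQ)$ with $\bQ\sim N_p(\mathbf 0,\bI)$. In an eigenbasis of $\bSigma$ the off-diagonal entries vanish, as one sees by changing the sign of one $Q_j$. Thus
\begin{equation}\label{MD}
\bM=\bSigma\bD=\bD\bSigma,
\end{equation}
where $\bD$ is diagonal in that basis, with entries
\begin{equation}\label{dj}
d_j=\E\frac{Q_j^2}{\sum_i\lambda_iQ_i^2}
=\frac12\int_0^\infty\frac{dx}{(1+\lambda_jx)\prod_i(1+\lambda_ix)^{1/2}}.
\end{equation}
The second equality follows from $1/s=\frac12\int_0^\infty e^{-sx/2}dx$ and Gaussian integration. It shows that $\lambda_i>\lambda_j$ implies $0<d_i<d_j$, while $\lambda_i=\lambda_j$ implies $d_i=d_j$. Hence \emph{$\bD$ and $\bSigma$ have the same eigenspaces}. The integral and the monotonicity are Propositions 3 and 2 of \citet{DTV2016}.

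\section{Elliptical sliced inverse regression}\label{s3}

\subsection{Sliced inverse regression}

Let $\bX\sim EC_p(\bmu,\bSigma,\xi)$, let $\bbeta_1,\dots,\bbeta_K$ be a basis of $\cB$, and consider the model
\begin{equation}\label{model}
Y=f(\bbeta_1^{\T}\bX,\dots,\bbeta_K^{\T}\bX,\epsilon),
\end{equation}
where $\epsilon$ is independent of $\bX$ and the link $f$ is arbitrary. The linearity condition is automatic for elliptical $\bX$. With $\bm(Y)=\E(\bX|Y)$, the theorem of \citet{Li1991} says that
\begin{equation}\label{li}
\bm(Y)-\bmu\in\bSigma\cB\quad\text{almost surely.}
\end{equation}
We recall the standard proof by symmetry. Let $\bP$ be the orthogonal projection on $\bSigma^{1/2}\cB$, so that $Y$ is a function of $(\bP\bZ,\epsilon)$. The reflection $2\bP-\bI$ preserves the law of $\bZ$ and leaves $\bP\bZ$ unchanged. Therefore $\E(\bZ|Y)=(2\bP-\bI)\E(\bZ|Y)$, that is, $\E(\bZ|Y)\in\bSigma^{1/2}\cB$. Multiplying by $\bSigma^{1/2}$ gives \eqref{li}.

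\subsection{Elliptical sliced inverse regression}

Theorem 1 of ZCZ asserts that, in the same setting,
\begin{equation}\label{claim1}
\bm(Y)-\bmu\in\bM\cB\quad\text{almost surely.}
\end{equation}

\begin{cex}
Let $\bX\sim N_2(\mathbf 0,\diag(4,1))$ and $Y=X_1+X_2+\epsilon$ with $\epsilon\sim N(0,1)$. Then $\cB$ is spanned by $(1,1)^{\T}$, and $\bm(Y)=(4,1)^{\T}Y/6$. The matrix $\bM$ is diagonal with trace $1$. Since $Q_2/Q_1$ is standard Cauchy,
\[
M_{11}=\E\frac{4Q_1^2}{4Q_1^2+Q_2^2}=\frac1\pi\int_{-\infty}^{\infty}\frac{4\,dt}{(4+t^2)(1+t^2)}=\frac23,
\]
in agreement with the bivariate formula of \citet{COO2002}. So $\bM\cB$ is spanned by $(2,1)^{\T}$, and \eqref{claim1} fails with probability one.
\end{cex}

The proof in ZCZ goes wrong where it treats the numbers $d_1,\dots,d_p$ as one scalar $s$. The correct statement is as follows.

\begin{theorem}\label{t1}
Let $\bX\sim EC_p(\bmu,\bSigma,\xi)$ and assume \eqref{model}.

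{\rm(a)} The inclusion \eqref{claim1} holds for every link $f$ if and only if $\cB$ is spanned by eigenvectors of $\bSigma$.

{\rm(b)} For every $\cB$ and every $f$, almost surely,
\[
\dist\big(\bm(Y)-\bmu,\ \bM\cB\big)\le\frac2r\,\|\bm(Y)-\bmu\|.
\]
\end{theorem}

\begin{proof}
(a) If $\bM\cB=\bSigma\cB$, then \eqref{claim1} is \eqref{li}. Conversely, \eqref{claim1} for the response $Y=\bbeta_j^{\T}\bX$ gives $\bSigma\bbeta_j=\E[(\bm(Y)-\bmu)Y]\in\bM\cB$. If this holds for all $j$, then $\bSigma\cB=\bM\cB$, because the dimensions agree. By \eqref{MD} this equality means $\bD\cB=\cB$. As $\bD$ is positive definite, that says that $\cB$ is spanned by eigenvectors of $\bD$, which are the eigenvectors of $\bSigma$.

(b) We may assume $r>2$, since otherwise there is nothing to prove, and rescale $\bX$ so that $\lambda_1=1$. By the Cauchy--Schwarz inequality,
\[
1=(\E Q_j^2)^2\le d_j\,\E\Big(Q_j^2\sum_i\lambda_iQ_i^2\Big)=d_j(r+2\lambda_j).
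\]
Bernoulli's inequality $1+\lambda_ix\ge(1+x)^{\lambda_i}$ in \eqref{dj} gives $d_j\le\frac12\int_0^\infty(1+x)^{-r/2}dx$. Hence
\begin{equation}\label{sandwich}
\frac1{r+2}\le d_j\le\frac1{r-2},
\end{equation}
and so $\|\bI-c\bD\|\le2/r$ for $c=(r^2-4)/r$. The vector $\bv=\bm(Y)-\bmu$ lies in $\bSigma\cB$. Therefore $c\bD\bv$ lies in $\bM\cB$, within $2\|\bv\|/r$ of $\bv$.
\end{proof}

That $\bM$ is close to $\bSigma/\tr(\bSigma)$ at large effective rank is known; see \citet{HL2018} and \citet{Novikov2025}. Inequality \eqref{sandwich} is an explicit form of this fact.

At the population level, ESIR takes the column space of the Kendall's tau matrix of $\bM^{-1/2}\bm(Y)$ and multiplies it by $\bM^{-1/2}$. We call the result the target of ESIR.

\begin{cy}\label{c1}
In the setting of Theorem \ref{t1}, suppose that no proper subspace of $\bSigma\cB$ contains $\bm(Y)-\bmu$ almost surely. Then the target of ESIR is $\bD^{-1}\cB$. It equals $\cB$ if and only if $\cB$ is spanned by eigenvectors of $\bSigma$. Every unit vector of $\cB$ is within $2/r$ of it.
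\end{cy}

\begin{proof}
A vector is in the null space of the Kendall's tau matrix of a random vector exactly when its inner product with that random vector is almost surely constant. The column space in question is therefore $\bM^{-1/2}\bSigma\cB$, and the target is $\bM^{-1}\bSigma\cB=\bD^{-1}\cB$. The second assertion follows as in Theorem \ref{t1}(a). The third is trivial for $r\le2$. For $r>2$ and $\lambda_1=1$, \eqref{sandwich} gives $\|\bI-r^{-1}\bD^{-1}\|\le2/r$.
\end{proof}

In the counterexample the target is spanned by $\bM^{-1}(4,1)^{\T}=(6,3)^{\T}$, which is about $18$ degrees away from the true direction.

\section{Asymptotic properties with a diverging number of covariates}\label{s4}

Take $n=Hl$ independent copies $(\bX_i,Y_i)$ of $(\bX,Y)$. Order them by the response and divide them into $H\ge2$ consecutive slices of $l$ observations. Let $\hat\bm_h$ be the mean of the $\bX_i$ in slice $h$, and put
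\[
\hMm=\frac1{H(H-1)}\sum_{h\ne h'}k(\hat\bm_h-\hat\bm_{h'}),\qquad
\Mm=\E k\big(\bm(Y)-\bm(\widetilde Y)\big).
\]
From now on $\bm(Y)$ is assumed to have no atoms. This is implicit in ZCZ, whose definition of $\Mm$ divides by $\|\bm(Y)-\bm(\widetilde Y)\|^2$. It implies that $Y$ has no atoms, so there are no ties. Theorem 2 of ZCZ uses three conditions.

\begin{enumerate}
\item[(1)] $\bX$ is elliptical, and its coordinates have bounded moments of some order at least $2$.
\item[(2)] The eigenvalues of $\Mm$ lie between positive constants $C_1$ and $C_2$.
\item[(3)] The curve $\bm$ is $\vartheta$-sliced stable for some $\vartheta>0$ \citep[Definition 1 and Remark 1]{LZL2018}. That is, there are constants $0<\gamma_1<1<\gamma_2$ and $\gamma_3$ such that
\[
\frac1J\sum_{j=1}^J\var\big(\bb^{\T}\bm(Y)\,\big|\,Y\in I_j\big)\le\gamma_3J^{-\vartheta}\var\big(\bb^{\T}\bm(Y)\big)
\]
for all $\bb\in\R^p$, all $J\ge1$, and all partitions of $\R$ into intervals $I_1,\dots,I_J$ with $\gamma_1/J\le\Prob(Y\in I_j)\le\gamma_2/J$.
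\end{enumerate}
With $r^*=\tr(\Mm)/\|\Mm\|$ and $p=o(n/r^*)$, the asserted conclusion is
\begin{equation}\label{claim2}
\|\hMm-\Mm\|=O_p\bigg(\sqrt{\frac{r^*\log p}{n}}+H^{-\vartheta}+\sqrt{\frac H{pn}}\bigg).
\end{equation}
Since $\tr(\Mm)=1$, Condition (2) forces $p\le1/C_1$. By \eqref{li} it also forces $K=p$. A result on dimension reduction with growing $p$ must therefore do without it.

The kernel $k$ is unstable near the origin, so the error depends on how often chords of the curve $\bm$ are short. We measure this by
\[
w_t(y)=\E\min\Big\{1,\frac t{\|\bm(y)-\bm(\widetilde Y)\|}\Big\},\qquad
\psi(t)=\{\E w_t(Y)^2\}^{1/2}.
\]
The function $\psi$ is nondecreasing, and $\psi(t)\to0$ as $t\to0$ by dominated convergence. Write $\bLambda=\cov(\bm(Y))$.

\begin{theorem}\label{t2}
Let $\bX$ have a finite covariance matrix $\bSigma$, and assume Condition {\rm(3)}. Then for all $p$, all $H\ge2$ and all $l\ge1$,
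\[
\E\|\hMm-\Mm\|\le3\psi(\delta)+\frac5{\sqrt n},\qquad
\delta=\Big\{\frac{C\tr(\bLambda)}{H^{\vartheta}}+\frac{H\tr(\bSigma)}n\Big\}^{1/2},
\]
where $C$ depends only on $\vartheta,\gamma_1,\gamma_2,\gamma_3$.
\end{theorem}

\begin{cy}\label{c2}
Assume the conditions of Theorem \ref{t2}.

{\rm(a)} If the law of $(\bX,Y)$ is fixed and $H,l\to\infty$, then $\hMm\to\Mm$ in probability. If moreover $\bX$ is elliptical and $\widehat\bM$ is the average of $k(\bX_i-\bX_j)$ over $i\ne j$, then $\widehat\bM^{-1}\hMm\to\bM^{-1}\Mm$ in probability.

{\rm(b)} Let $p$ and the law vary with $n$. Suppose that the constants in Condition {\rm(3)} are fixed, that $\tr(\bLambda)=O(1)$ and $\tr(\bSigma)=O(p)$, and that for a fixed $L$,
\begin{equation}\label{ball}
\Prob(\|\bm(Y)-\bx\|\le t)\le Lt\qquad\text{for all }\bx\in\R^p,\ t>0.
\end{equation}
If $\rho_n=H^{-\vartheta/2}+(pH/n)^{1/2}\to0$, then $\|\hMm-\Mm\|=O_p(\rho_n\log(1/\rho_n))$.
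\end{cy}

Part (a) recovers, for a fixed law, the matrix convergence in Corollary 2 of ZCZ. By our Corollary \ref{c1}, the limit need not identify $\cB$. Condition \eqref{ball} holds, for instance, when $\bb^{\T}\bm(Y)$ has a density bounded by $L/2$ for some unit vector $\bb$. Without an extra condition, part (a) cannot be improved to any rate, even by changing the estimator.

\begin{theorem}\label{t3}
Let $\bT_n$ be any estimators of $\Mm$ for $p=2$, defined for infinitely many sample sizes $n$, and let $0<a_n\to0$. There is a fixed law, with $\bX\sim N_2(\mathbf 0,\bI)$, that satisfies \eqref{model} and Conditions {\rm(1)--(3)} with $\vartheta=2$, and under which $\|\bT_n-\Mm\|$ is not $O_p(a_n)$. In particular, \eqref{claim2} is false for every choice of $H,l\to\infty$.
\end{theorem}

The argument for \eqref{claim2} in ZCZ has two gaps. It transfers a slicing bound from covariance matrices to Kendall's tau matrices, a step that their Remark 2 acknowledges to be an assumption. It also uses an upper bound on the length of a chord where a lower bound is needed. The examples below address these two steps in turn.

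\section{Examples}\label{s5}

\subsection{Gaussian models with a prescribed curve}\label{s51}

Call $\bg=(g_1,g_2)^{\T}:[0,1]\to[-\frac13,\frac13]^2$ \emph{admissible} if it is Lipschitz and injective, has integral zero, and does not lie on a line. With $\phi$ the $N_2(\mathbf 0,\bI)$ density, give $(\bX,Y)$ the density
\begin{equation}\label{dens}
\phi(\bx)\Big\{1+\sqrt{\pi/2}\,\big(\sign(x_1)g_1(y)+\sign(x_2)g_2(y)\big)\Big\},\qquad\bx\in\R^2,\ y\in[0,1].
\end{equation}
It is positive because $\frac23\sqrt{\pi/2}<1$. Integration shows that $\bX\sim N_2(\mathbf 0,\bI)$, that $Y$ is uniform, and that $\bm=\bg$. Model \eqref{model} holds with $K=2$, with $f$ the conditional quantile function of $Y$ given $\bX$ and $\epsilon$ uniform.

Condition (1) is clear. For $\bb\ne\mathbf 0$ the function $\bb^{\T}\bg$ is continuous and not constant, so $\Mm$ and $\bLambda$ are positive definite. This gives Condition (2). On an interval of length at most $\gamma_2/J$, the conditional variance of $\bb^{\T}\bg(Y)$ is $O(\|\bb\|^2J^{-2})$ by the Lipschitz property. As $\bLambda$ is positive definite, Condition (3) holds with $\vartheta=2$.

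\subsection{A half circle}\label{s52}

Take the admissible curve $\bg(y)=\frac13(\cos\pi y,\ \sin\pi y-2/\pi)^{\T}$. For a chord of a circle between the angles $\theta$ and $\theta'$, the $(1,1)$ entry of $k$ is $\{1-\cos(\theta+\theta')\}/2$. Since $\int_0^1e^{\mathrm i\pi y}dy=2\mathrm i/\pi$,
\[
(\Mm)_{11}=\frac12+\frac2{\pi^2}.
\]
The averages $\bar\bg_h$ of $\bg$ over $[(h-1)/H,h/H]$ lie on a circle of radius at least $1/5$, at the angles $\theta_h=\pi(h-\frac12)/H$. Let $\bM_H$ be the average of $k(\bar\bg_h-\bar\bg_{h'})$ over $h\ne h'$. From $\sum_he^{\mathrm i\theta_h}=\mathrm i/\sin(\pi/(2H))$ and $\sum_he^{2\mathrm i\theta_h}=0$ we get
\[
(\bM_H)_{11}=\frac12+\frac1{2H(H-1)\sin^2(\pi/(2H))}\ge(\Mm)_{11}+\frac2{\pi^2(H-1)}.
\]

Next, $\E\|\hat\bm_h-\bar\bg_h\|=O(l^{-1/2})$ uniformly in $h$. Indeed, given the responses, the vectors $\bX_i-\bg(Y_i)$ are independent and centered with second moments at most $2$. Also $\bg$ is Lipschitz, and the uniform order statistics satisfy $\E|Y_{(i)}-y|\le2n^{-1/2}$ for $y\in[(i-1)/n,i/n]$. The points $\bar\bg_h$ are separated by at least a constant times $1/H$, so \eqref{sine} gives $\E\|\hMm-\bM_H\|=O(Hl^{-1/2})$. For $l=H^6$ it follows that
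\[
\|\hMm-\Mm\|\ge\frac2{\pi^2H}-O_p(H^{-2}),
\]
whereas \eqref{claim2} asserts $O_p(H^{-2})$. Thus \eqref{claim2} fails even for an analytic curve. This curve satisfies \eqref{ball}, so for $\vartheta=2$ the exponent $\vartheta/2$ in Corollary \ref{c2}(b) cannot be increased.

\subsection{Many irrelevant covariates}

Append $p-2$ independent standard normal covariates to the preceding model, with $p>4$. Conditions (1), (3) and \eqref{ball} hold uniformly in $p$, and still $(\Mm)_{11}>1/2$. The appended part of $\hat\bm_h-\hat\bm_{h'}$ is $N_{p-2}(\mathbf 0,2\bI/l)$ and independent of the first coordinate. Its inverse squared norm has mean $l/\{2(p-4)\}$. The square of the first coordinate, averaged over $h\ne h'$, is at most $4n^{-1}\sum_iX_{i1}^2$, which has mean $4$. Hence
\[
\E(\hMm)_{11}\le\frac{2l}{p-4}.
\]
The estimator is therefore inconsistent whenever $pH/n\to\infty$. So once Condition (2) is dropped to let $p$ grow, the sampling error increases with $p$, contrary to the last term of \eqref{claim2}.

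\section{Discussion}\label{s6}

Sharing eigenvectors with $\bSigma$ is enough for principal component analysis. It is not enough for inverse regression, where the matrix acts on a subspace that need not be invariant. The simulations of ZCZ could not reveal this in their elliptical designs. Models (A1)--(A3) and (B1) there have $\bSigma=\bI$, and in Models (B2) and (B3) the space $\cB$ lies in one eigenspace of $\bSigma$, so Theorem \ref{t1}(a) applies to all of them. Corollary \ref{c1} shows that the population bias is small when the effective rank is large. The bias disappears if the standardization uses a scatter matrix proportional to $\bSigma$ in place of $\bM$. We have not determined whether the logarithm in Corollary \ref{c2}(b) is needed, or whether the power of $pH/n$ there is optimal.

\section{Proofs}\label{s7}

Let $h(i)$ be the slice of observation $i$, and put $\bm_i=\bm(Y_i)$ and $\be_i=\hat\bm_{h(i)}-\bm_i$. The vectors $\be_i$ are exchangeable.

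\subsection{Lemma \ref{l1}}

\begin{lemma}\label{l1}
Under the conditions of Theorem \ref{t2}, $\E\|\be_1\|^2\le\delta^2$ for a suitable $C=C(\vartheta,\gamma_1,\gamma_2,\gamma_3)$.
\end{lemma}

\begin{proof}
Given the responses, the slices are fixed and the vectors $\bX_i-\bm_i$ are independent and centered. Also, the sum of squared deviations of $l$ points from their mean is $1/l$ times the sum of their squared distances over unordered pairs. Averaging $\E\|\be_i\|^2$ over $i$ therefore gives
\begin{equation}\label{split}
\E\|\be_1\|^2=\frac{\E\|\bX_1-\bm_1\|^2}l+\frac{n-1}{2l}\,\E\big[\|\bm_1-\bm_2\|^2\one\{h(1)=h(2)\}\big].
\end{equation}
The first term is at most $H\tr(\bSigma)/n$.

Let $F$ be the distribution function of $Y$, and put $R=|F(Y_1)-F(Y_2)|$. Given $Y_1$ and $Y_2$, the number $N$ of responses between them is binomial with parameters $n-2$ and $R$. If $h(1)=h(2)$, then $N\le l-2$. By Markov's inequality and $1-e^{-1/l}\ge1/(2l)$,
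\begin{equation}\label{same}
\Prob\{h(1)=h(2)\,|\,Y_1,Y_2\}\le e^{1-2/l}\,\E(e^{-N/l}\,|\,Y_1,Y_2)\le e^{1-2/l-(n-2)R/(2l)}\le e^{1-HR/2}.
\end{equation}

We claim that, with $C'$ depending only on the constants in Condition (3),
\begin{equation}\label{mod}
\omega(s):=\E\big[\|\bm_1-\bm_2\|^2\one\{R<s\}\big]\le C'\tr(\bLambda)\,s^{1+\vartheta}\qquad(s>0).
\end{equation}
Put $\eta=\min\{1-\gamma_1,\gamma_2-1,1/2\}$. For $s>\eta$ the claim follows from $\omega(s)\le2\tr(\bLambda)$. For $s\le\eta$ we use the familiar device of two shifted grids. Let $J=\lfloor\eta/s\rfloor\ge\eta/(2s)$. Form one partition of $\R$ by cutting at the quantiles of $Y$ of levels $j/J$, and another by cutting at the levels $(j+\eta)/J$, where $1\le j<J$. Both are allowed in Condition (3). Levels from different partitions differ by at least $\eta/J\ge s$. So if $R<s$, then $Y_1$ and $Y_2$ share a cell $I$ of at least one partition. Summing over the cells of both partitions, and applying Condition (3) to each coordinate,
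\[
\omega(s)\le\sum_I2\,\Prob(Y\in I)^2\tr\cov(\bm(Y)\,|\,Y\in I)\le4\gamma_2^2\gamma_3J^{-1-\vartheta}\tr(\bLambda).
\]
This proves \eqref{mod}.

Finally, $e^{-HR/2}=\int_0^\infty e^{-x}\one\{R<2x/H\}\,dx$. By \eqref{same} and \eqref{mod}, the second term of \eqref{split} is at most
\[
\frac{eH}2\int_0^\infty e^{-x}\omega(2x/H)\,dx\le C\tr(\bLambda)H^{-\vartheta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Let $\bM^*$ be the average of $k(\bm_i-\bm_j)$ over $i\ne j$. We use the usual variance count for a $U$-statistic \citep{Hoeffding1948}. Each term has mean $\Mm$ and Frobenius norm $1$. Terms from disjoint pairs are independent, and each unordered pair meets $2n-3$ pairs. Hence
\begin{equation}\label{ustat}
\E\|\bM^*-\Mm\|_F^2\le(2n-3)\Big/\binom n2\le\frac4n.
\end{equation}

We now write $\hMm$ as an average over the same pairs. For $i\ne j$ set
\[
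\bA_{ij}=\begin{cases}k(\hat\bm_{h(i)}-\hat\bm_{h(j)}),&h(i)\ne h(j),\\ \hMm,&h(i)=h(j).\end{cases}
\]
The slices have equal sizes, so the average of the $\bA_{ij}$ is exactly $\hMm$. With $\Delta_{ij}=\|\bm_i-\bm_j\|$,
\[
\|\bA_{ij}-k(\bm_i-\bm_j)\|\le\min\Big\{1,\frac{\|\be_i-\be_j\|}{\Delta_{ij}}\Big\}
\le\Big(1+\frac{\|\be_i\|+\|\be_j\|}\delta\Big)\min\Big\{1,\frac\delta{\Delta_{ij}}\Big\}.
\]
For different slices the first inequality is \eqref{sine}. Within a slice it holds because $\|\be_i-\be_j\|=\Delta_{ij}$ and both matrices lie between $\mathbf 0$ and $\bI$. Averaging over $i\ne j$ gives
\[
\|\hMm-\bM^*\|\le\frac1n\sum_{i=1}^n\Big(1+\frac{2\|\be_i\|}\delta\Big)W_i,\qquad
W_i=\frac1{n-1}\sum_{j\ne i}\min\Big\{1,\frac\delta{\Delta_{ij}}\Big\}.
\]
Given $Y_i$, the variable $W_i$ is an average of $n-1$ independent variables in $[0,1]$ with mean $w_\delta(Y_i)$. So $\E W_i^2\le\psi(\delta)^2+1/(2n)$. The Cauchy--Schwarz inequality and Lemma \ref{l1} now give
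\[
\E\|\hMm-\bM^*\|\le3\psi(\delta)+3(2n)^{-1/2}.
\]
Together with \eqref{ustat} and $2+3/\sqrt2<5$, this proves the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{c2}}

\begin{proof}
(a) Here $\delta\to0$, so $\psi(\delta)\to0$. The count in \eqref{ustat} also gives $\widehat\bM\to\bM$ in probability, and $\bM$ is invertible by \eqref{MD}.

(b) If $Lt\le1$, then \eqref{ball} gives, for every $y$,
\[
w_t(y)=\int_0^1\Prob\big(\|\bm(y)-\bm(\widetilde Y)\|<t/u\big)\,du\le\int_0^1\min\{1,Lt/u\}\,du=Lt\log\frac e{Lt}.
\]
The same bound holds for $\psi(t)$. Now apply Theorem \ref{t2}, noting that $\delta=O(\rho_n)$ and $n^{-1/2}\le\rho_n$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

We apply the two point method of \citet{LeCam1973} at infinitely many scales, in the manner of the slow rate theorems of \citet{Devroye1983}.

\begin{proof}
Choose sample sizes $n_1<n_2<\cdots$ with $a_{n_j}\le4^{-j}/j$, and let $I_j=(2^{-j},2^{1-j}]$. For a binary sequence $\sigma$ with $\sigma_1=0$ and $\sigma_2=1$, let $\bg_\sigma$ be the continuous curve on $[0,1]$ with integral zero and
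\[
\bg_\sigma'=\frac1{4n_j}(1,\sigma_j)^{\T}\quad\text{in the interior of }I_j.
\]
Its first coordinate is strictly increasing, both coordinates are $\frac14$-Lipschitz, and its directions on $I_1$ and $I_2$ differ. So it is admissible. By Section \ref{s51}, the law $\Prob_\sigma$ given by \eqref{dens} satisfies all the required conditions. Write $\bM_\sigma$ for its matrix $\Mm$.

Let $\sigma'$ arise from $\sigma$ by changing one digit $\sigma_j$, with $j\ge3$, from $0$ to $1$. The first coordinate of each chord is unchanged, and the second does not decrease in absolute value. So the $(2,2)$ entry of $k$ does not decrease on any chord. It rises from $0$ to $1/2$ when both ends lie in $I_j$, an event of probability $4^{-j}$. Thus
\[
\|\bM_\sigma-\bM_{\sigma'}\|\ge4^{-j}/2.
\]
On the other hand, the two curves differ only in the second coordinate, and by at most $1/(4n_j)$. By \eqref{dens} the total variation distance between the two laws is at most $1/(4n_j)$ for one observation, hence at most $1/4$ for $n_j$ observations.

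Put $q_j(\sigma)=\Prob_\sigma(\|\bT_{n_j}-\bM_\sigma\|\ge4^{-j-1})$. No matrix is at distance less than $4^{-j-1}$ from both $\bM_\sigma$ and $\bM_{\sigma'}$, so $q_j(\sigma)+q_j(\sigma')\ge3/4$. If $\sigma_3,\sigma_4,\dots$ are independent fair bits, it follows that $\E q_j(\sigma)\ge3/8$ for each $j\ge3$. Fatou's lemma applied to $1-q_j$ gives $\E\limsup_jq_j(\sigma)\ge3/8$. Hence some fixed $\sigma$ has $q_j(\sigma)>1/3$ for infinitely many $j$. For these $j$,
\[
\Prob_\sigma\big(\|\bT_{n_j}-\bM_\sigma\|\ge(j/4)\,a_{n_j}\big)>1/3,
\]
so the error is not $O_p(a_n)$. For the last assertion take $\bT_n=\hMm$ and $a_n=H^{-2}+l^{-1/2}$. Up to a constant, this dominates the rate in \eqref{claim2} when $p=\vartheta=2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cook, Forzani and Yao(2010)]{CFY2010}
Cook, R. D., Forzani, L. and Yao, A. F. (2010). Necessary and sufficient conditions for consistency of a method for smoothed functional inverse regression. {\sl Statistica Sinica} {\bf 20}, 235--238.

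\bibitem[Croux, Ollila and Oja(2002)]{COO2002}
Croux, C., Ollila, E. and Oja, H. (2002). Sign and rank covariance matrices: statistical properties and application to principal components analysis. In {\sl Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 257--269. Birkh\"auser, Basel.

\bibitem[Devroye(1983)]{Devroye1983}
Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. {\sl Z. Wahrsch. Verw. Gebiete} {\bf 62}, 475--483.

\bibitem[D\"urre, Tyler and Vogel(2016)]{DTV2016}
D\"urre, A., Tyler, D. E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. {\sl Statistics \& Probability Letters} {\bf 111}, 80--85. arXiv:1512.02863.

\bibitem[D\"urre, Vogel and Tyler(2014)]{DVT2014}
D\"urre, A., Vogel, D. and Tyler, D. E. (2014). The spatial sign covariance matrix with unknown location. {\sl Journal of Multivariate Analysis} {\bf 130}, 107--117.

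\bibitem[Han and Liu(2018)]{HL2018}
Han, F. and Liu, H. (2018). ECA: High-dimensional elliptical component analysis in non-Gaussian distributions. {\sl Journal of the American Statistical Association} {\bf 113}, 252--268. arXiv:1310.3561.

\bibitem[Hoeffding(1948)]{Hoeffding1948}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\sl The Annals of Mathematical Statistics} {\bf 19}, 293--325.

\bibitem[Hsing and Carroll(1992)]{HC1992}
Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. {\sl The Annals of Statistics} {\bf 20}, 1040--1061.

\bibitem[Le Cam(1973)]{LeCam1973}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\sl The Annals of Statistics} {\bf 1}, 38--53.

\bibitem[Li(1991)]{Li1991}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\sl Journal of the American Statistical Association} {\bf 86}, 316--327.

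\bibitem[Lin, Zhao and Liu(2018)]{LZL2018}
Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. {\sl The Annals of Statistics} {\bf 46}, 580--610. arXiv:1507.03895.

\bibitem[Marden(1999)]{Marden1999}
Marden, J. I. (1999). Some robust estimates of principal components. {\sl Statistics \& Probability Letters} {\bf 43}, 349--359.

\bibitem[Novikov(2025)]{Novikov2025}
Novikov, G. (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

\bibitem[Zhang, Chen and Zhou(2018)]{ZCZ2018}
Zhang, J., Chen, X. and Zhou, W. (2018). High dimensional elliptical sliced inverse regression in non-Gaussian distributions. arXiv:1801.01950.

\bibitem[Zhu, Miao and Peng(2006)]{ZMP2006}
Zhu, L., Miao, B. and Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. {\sl Journal of the American Statistical Association} {\bf 101}, 630--643.

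\bibitem[Zhu and Ng(1995)]{ZN1995}
Zhu, L. and Ng, K. W. (1995). Asymptotics of sliced inverse regression. {\sl Statistica Sinica} {\bf 5}, 727--736.

\end{thebibliography}

\end{document}
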